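\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,tikz}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\calI}{\mathcal I}
\newcommand{\calJ}{\mathcal J}
\newcommand{\calL}{\mathcal L}
\newcommand{\calA}{\mathcal A}
\newcommand{\calS}{\mathcal S}
\newcommand{\calC}{\mathcal C}
\newcommand{\calR}{\mathcal R}
\newcommand{\calU}{\mathcal U}
\newcommand{\calV}{\mathcal V}
\newcommand{\calF}{\mathcal F}
\newcommand{\bfx}{\mathbf x}
\newcommand{\bfy}{\mathbf y}
\newcommand{\bfw}{\mathbf w}
\newcommand{\bfW}{\mathbf W}
\newcommand{\bfX}{\mathbf X}
\newcommand{\bfzero}{\mathbf 0}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}[1]{\mathbf 1\{#1\}}
\newcommand{\tmix}{t_{\mathrm{mix}}}

\begin{document}
\title{Quadratic and exponential mixing times in\\ skill-based queues with waiting time thresholds}
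\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how fast a stable skill-based queue approaches stationarity when its compatibility lines open after waiting time thresholds of size at most $\tau$.
Arrivals are Poisson, service is exponential and First--Come--First--Served, the graph and the rates are fixed, and initial waiting times are at most $\tau$.
If service rates depend only on the server, then the mixing time is $O(\tau^2)$ on every graph, and this order is attained in an $N$-model.
An arbitrarily small dependence on the customer type can destroy this bound.
For every $m>1$ we construct a system with three identical servers and three types, one of which needs $m$ times as much service as the others, that is stable for all $\tau$ and has mixing time $e^{\Theta(\tau)}$.
After an empty start, the waiting time of one type stays below $\tau/10$ for an exponentially long time, whereas in stationarity it is at least $9\tau/10$.
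Both statements hold with probability exponentially close to one, on an open set of arrival rates.
\end{abstract}

\section{Introduction}
In a skill-based queue, a waiting time threshold reserves a customer for its preferred servers until it has waited for a given time.
Van Kempen, Anton and Sloothaak~\cite{KAS} proved that, under First--Come--First--Served (FCFS) service, such thresholds leave the stability region of~\cite{AW} unchanged.
They assume exponential service at server dependent rates and at most one threshold line per server, and they propose customer dependent rates as an extension.
Stability does not say how long it takes before the stationary distribution describes the system.
The proof in~\cite{KAS} rests on the probability of emptying the system, and its bound on this probability is exponentially small in the largest threshold~$\tau$.

We determine how far the resulting exponential bound on the mixing time can be improved, for a fixed graph and fixed rates, and for initial waiting times of at most~$\tau$.
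With server dependent rates, it improves to $O(\tau^2)$, and in general no further.
With customer dependent rates, its exponential order cannot be improved, even if the servers are identical and the mean service times are arbitrarily close to each other.
The network that shows this is drawn in Figure~\ref{fig:net}.
For suitable arrival rates it is stable for every $\tau$, but after an empty start it remains in a regime of negligible stationary probability for a time $e^{c\tau}$.
Over that horizon, a simulation underestimates the stationary waiting time of type~1 by a factor of at least nine, with high probability.

Three strands of the literature are relevant.
The first concerns stability and stationary behavior.
Without thresholds, Foss and Chernova~\cite{FC} give the stability conditions when service rates depend only on the server or only on the customer type.
Examples in~\cite{FC,DHK} show that the way in which a flexible stream divides itself over servers depends on more than mean values, and our construction uses a sensitivity of this kind.
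With thresholds, the First--in--Line (FIL) waiting time process was analyzed for small networks in~\cite{BKNN,KNN} and for general graphs in~\cite{KAS}.

The second concerns rates of convergence.
Bounds are known for single server queues with admission control~\cite{KSW} and for load balancing systems~\cite{MM,RM}.
We know of no earlier analysis of how the mixing time of a skill-based queue depends on its thresholds.
Our upper bound uses two classical ideas: following the discrepancies between two ordered systems~\cite{Lig}, and letting a coupling distance without positive drift reach zero through its fluctuations~\cite{LRS}.
The difficulty here is that a discrepancy can be stuck behind a threshold for a time of order $\tau$, during which it generates no fluctuations.

The third concerns bistability.
It arises when rerouted calls occupy extra links~\cite{GHK}, when sharing servers between classes is inefficient~\cite{PW}, and when delayed customers need longer service~\cite{SAKL}.
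In these models congestion creates additional work.
It also arises in large loss networks whose classes have different capacity requirements~\cite{AFRT}.
In our example there are three servers, no customer is lost, and a service time depends neither on the server nor on the waiting time.
The two regimes differ in how often one server is idle.

Our contributions are as follows.
First, for server dependent rates, we prove the quadratic upper bound on every graph and a matching lower bound in an $N$-model.
Second, for every ratio $m>1$ of mean service times, we construct a stable network with exponential mixing time.
Third, we show that in this network the empty state is itself a slow initial state.

Section~\ref{sec:model} defines the model and the mixing time.
Section~\ref{sec:results} states the results and the steps of their proofs, which are completed in Appendix~\ref{app}.
Section~\ref{sec:example} explains the mechanism on a numerical instance, and Section~\ref{sec:scope} discusses the assumptions.

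\begin{figure}[h]
\centering
\begin{tikzpicture}[scale=.85]
\foreach \x in {1,2,3}{
  \coordinate (q\x) at (3.2*\x,0);
  \draw[thick] (3.2*\x-.45,1.3)--(3.2*\x-.45,0)--(3.2*\x+.45,0)--(3.2*\x+.45,1.3);
  \node at (3.2*\x,.7) {$\lambda_\x$};
  \node[circle,draw,thick,minimum size=.8cm] (s\x) at (3.2*\x,-2.4) {$\x$};
}
\node at (3.2,1.7) {$m_1=1$};
\node at (6.4,1.7) {$m_2=m$};
\node at (9.6,1.7) {$m_3=1$};
\draw[very thick] (q1)--(s1.north);
\draw[very thick] (q1)--(s2.north);
\draw[very thick] (q2)--(s2.north);
\draw[very thick,dashed] (q2)--(s1.north) node[pos=.75,below=2pt] {$\tau/2$};
\draw[very thick,dashed] (q3)--(s2.north) node[pos=.5,above=2pt] {$\tau$};
\draw[very thick,dashed] (q3)--(s3.north) node[pos=.5,right] {$\tau$};
\end{tikzpicture}
\caption{The network of Theorem~\ref{thm:exp}. All servers have speed one, and $m_i$ is the mean service time of type~$i$. Every server has exactly one threshold line (dashed).}
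\label{fig:net}
\end{figure}

\section{Model and mixing time}\label{sec:model}
We use the model of~\cite{KAS}, with a mean size added for each type.
There are finite sets $\calI$ of types and $\calJ$ of servers, and a set $\calL\subseteq\calI\times\calJ$ of lines.
The types arrive as independent Poisson processes with rates $\lambda_i>0$, and $\Lambda:=\sum_i\lambda_i$.
Type~$i$ has mean size $m_i>0$ and load $\rho_i:=\lambda_im_i$, and server~$j$ has speed $\mu_j>0$.
Service is nonpreemptive, and service times on line $(ij)$ are independent and exponential with rate $\mu_j/m_i$.
The model of~\cite{KAS} is the case $m_i=1$ for all~$i$.

Fix $\tau\ge1$.
Each line has a threshold $\tau_{ij}\in[0,\tau]$ and is called a threshold line if $\tau_{ij}>0$.
For $(ij)\in\calL$, a waiting type-$i$ customer is \emph{eligible} for server~$j$ once it has waited $\tau_{ij}$.
After a departure, the server takes the oldest eligible customer, or becomes idle if there is none.
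A customer that becomes eligible for one or more idle servers starts at the one with the smallest index.
Customers of equal age, which can only come from the initial state, are ordered by type.

Let $\calS(\calA)$ be the set of servers that have a line to $\calA\subseteq\calI$.
We assume throughout that
\begin{equation}\label{eq:hall}
\gamma:=\min_{\emptyset\ne\calA\subseteq\calI}\Bigl(\sum_{j\in\calS(\calA)}\mu_j-\sum_{i\in\calA}\rho_i\Bigr)>0 .
\end{equation}
For unit sizes, this is the stability condition of~\cite{AW,KAS}.
Constants may depend on the graph, the rates and the sizes, but never on $\tau$, the thresholds or the initial state.
We write $\vee$ and $\wedge$ for maximum and minimum.

\subsection{FIL waiting time process}
A state is a triple $\bfx=(\mathbf q,\mathbf s,\bfw)$.
Here $q_i$ tells whether queue~$i$ is empty, and $w_i$ is the waiting time of its first customer, with $w_i=0$ for an empty queue.
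The entry $s_j$ is the mean size of the customer at server~$j$, with $s_j=0$ for an idle server.
We only allow states in which no waiting customer is eligible for an idle server.
The empty state is $\bfzero$, and $|\bfw|:=\max_iw_i$.

In state $\bfx$ at time~$t$, the type-$i$ arrivals after time $t-w_i$ have not yet influenced the system, and they form a Poisson process of rate $\lambda_i$.
We use this rule to fill the queues at time zero.
Thus $w_i$ grows at unit rate while queue~$i$ is nonempty, and jumps to $(w_i-A_i)^+$ when its first customer starts service, where $A_i$ is exponential with rate $\lambda_i$.
As in~\cite{KAS}, the state $\bfX(t)=(\mathbf Q,\mathbf S,\bfW)(t)$ is a piecewise deterministic Markov process, and hence a strong Markov process~\cite{Davis}.
Its transition kernel is $P^t$.

\subsection{Mixing time}
Since the state space is unbounded, the initial states must be restricted.
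Let $B_v:=\{\bfx:|\bfw|\le v\}$.
With $\pi$ the stationary distribution and $\|\nu-\nu'\|:=\sup_A|\nu(A)-\nu'(A)|$, we define
\[
d(t):=\sup_{\bfx\in B_\tau}\|P^t(\bfx,\cdot)-\pi\|,
\qquad
\tmix:=\inf\{t\ge0:d(t)\le1/4\}.
\]

\section{Mixing time bounds}\label{sec:results}
Our benchmark is the bound that the method of~\cite{KAS} gives, that is, a drift condition combined with the probability of emptying the system.

\begin{proposition}\label{prop:bench}
Under~\eqref{eq:hall}, there is a unique stationary distribution $\pi$, and $P^t(\bfx,\cdot)\to\pi$ in total variation for every $\bfx$.
Moreover, $\tmix\le e^{C\tau}$ for a constant $C$.
\end{proposition}

For server dependent service rates, the exact worst-case order is quadratic.

\begin{theorem}\label{thm:quad}
Suppose that $m_i=1$ for all $i$ and that~\eqref{eq:hall} holds.
\begin{enumerate}[label=(\roman*),noitemsep]
\item There is a constant $C$ such that $d(t)\le2\exp(-t/(C\tau^2))$ for all $t\ge0$, all $\tau\ge1$ and all thresholds in $[0,\tau]$. In particular, $\tmix=O(\tau^2)$.
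\item In the $N$-model $\calL=\{(11),(12),(22)\}$ with $\tau_{11}=\tau_{22}=0$, $\tau_{12}=\tau$, $\lambda_1=\mu_1$ and $\lambda_2<\mu_2$, we have $\tmix\ge\lambda_1\tau^2/384$.
\end{enumerate}
\end{theorem}

Our main result is that the benchmark can be attained as soon as one size differs from the others.
The network of Figure~\ref{fig:net} has $\calI=\calJ=\{1,2,3\}$ and six lines, with
\begin{equation}\label{eq:net}
\begin{gathered}
\tau_{11}=\tau_{12}=\tau_{22}=0,\qquad \tau_{21}=\tau/2,\qquad \tau_{32}=\tau_{33}=\tau,\\
\mu_1=\mu_2=\mu_3=1,\qquad (m_1,m_2,m_3)=(1,m,1),\qquad \lambda_3=1 .
\end{gathered}
\end{equation}

\begin{theorem}\label{thm:exp}
For every $m>1$ there is a nonempty open set of pairs $(\lambda_1,\lambda_2)$ for which the network~\eqref{eq:net} satisfies~\eqref{eq:hall} and has the following property.
There is a constant $c>0$ such that, for all sufficiently large $\tau$,
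\begin{align}
\P_\bfzero\bigl(W_1(t)\le\tau/10\text{ for all }t\le e^{c\tau}\bigr)&\ge1-e^{-c\tau},\label{eq:low}\\
\pi\bigl(w_1\ge9\tau/10\bigr)&\ge1-e^{-c\tau}.\label{eq:high}
\end{align}
Consequently, $e^{c\tau}\le\tmix\le e^{C\tau}$ for all sufficiently large $\tau$.
\end{theorem}

We now give the steps of the proofs.
The upper bounds need a drift condition whose constants do not depend on the thresholds.
For $\theta>0$, let $\psi(w):=e^{\theta(w-\tau)^+}-1$ and $\phi(w):=\int_0^w\psi(u)\,\mathrm du$, and put
\begin{equation}\label{eq:f}
f(\bfx):=\sum_{i\in\calI}\rho_i\phi(w_i)+\sum_{j\in\calJ}s_j\psi(v_j),
\qquad\text{where } v_j:=\max_{i:(ij)\in\calL}w_i .
\end{equation}
An empty maximum is zero.
This function vanishes on $B_\tau$ and does not change when a customer reaches a threshold.
For that reason we need no restriction on the number of threshold lines per server.

\begin{lemma}\label{lem:drift}
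There are constants $\theta,a,b>0$, depending continuously on the rates and sizes, such that $(\min_im_i)\psi(|\bfw|)\le f(\bfx)\le b\,\psi(|\bfw|)$ and, for all $\bfx$ and $t,y>0$,
\begin{equation}\label{eq:drift}
\E_\bfx f(\bfX(t))\le e^{-at}f(\bfx)+b,
\qquad
\P_\bfx\Bigl(\sup_{u\le t}f(\bfX(u))\ge y\Bigr)\le\frac{f(\bfx)+abt}{y}.
\end{equation}
\end{lemma}

Fix a constant $r$ with $\{f\le8b\}\subseteq B_{\tau+r}$.
The next lemma is a quantitative Harris theorem, which we prove by the method of Hairer and Mattingly~\cite{HM}.

\begin{lemma}\label{lem:harris}
Let $t_*\ge(\log2)/a$ and $\alpha\in(0,1]$ be such that $\|P^{t_*}(\bfx,\cdot)-P^{t_*}(\bfy,\cdot)\|\le1-\alpha$ for all $\bfx,\bfy\in B_{\tau+r}$.
Then there is a unique stationary distribution $\pi$, it satisfies $\int f\,\mathrm d\pi\le b$, and
\[
\|P^t(\bfx,\cdot)-\pi\|\le\bigl(2+f(\bfx)/b\bigr)e^{-\alpha t/(6t_*)}\qquad\text{for all }\bfx\text{ and }t\ge0 .
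\]
\end{lemma}

The main step towards Theorem~\ref{thm:quad} is a coupling with the system that starts empty.
Initially there are $O(\tau)$ discrepancies.
We arrange that their number behaves like a branching process that is at most critical and whose generations last $O(\tau)$ time units.
It then dies out within $O(\tau)$ generations.

\begin{lemma}\label{lem:couple}
If $m_i=1$ for all $i$, then there is a constant $C$ such that $\|P^t(\bfx,\cdot)-P^t(\bfzero,\cdot)\|\le1/4$ for all $\bfx\in B_{\tau+r}$ and $t\ge C\tau^2$.
\end{lemma}

The remaining lemmas concern the network~\eqref{eq:net} with a fixed $m>1$.
We compute the idle fraction of server~3 (Lemma~\ref{lem:poisson}), turn it into estimates on sample paths (Lemma~\ref{lem:paths}), and use these to control the passages between the two regimes (Lemma~\ref{lem:regimes}).

Let $K(t)$ be the number of type-3 customers that are either waiting and eligible, or in service at server~3.
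Thus server~3 is idle exactly when $K=0$.
While $W_1\vee W_2<\tau$, eligible type-3 customers have priority at server~2.
Imagine that server~2, whenever it finds no such customer, starts a type-2 customer with probability $p$ and a type-1 customer otherwise.
Then $(K,S_2)$ is a Markov chain on $\{0,1,\dots\}\times\{1,m\}$.
From $(k,s)$ it moves
\begin{itemize}[noitemsep]
\item to $(k+1,s)$ at rate $1$, and to $(k-1,s)$ at rate $\ind{k\ge1}$;
\item if $k\ge2$, to $(k-1,1)$ at rate $1/s$;
\item if $k\le1$, to $(k,m)$ at rate $p/s$ and to $(k,1)$ at rate $(1-p)/s$.
\end{itemize}
Denote its generator by $\mathcal G_p$.
Let $z\in(0,1)$ solve $z+1/z=2+1/m$, and define
\begin{equation}\label{eq:iota}
\kappa:=1-z,\qquad \omega:=p+\frac{1-p}{m},\qquad
\iota(p):=\biggl(3+\frac{\kappa(m-1)p}{\omega+\kappa(1+\omega)/(2+\omega)}\biggr)^{-1}.
\end{equation}
The next lemma identifies $\iota(p)$ as the idle fraction of server~3 in this chain.

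\begin{lemma}\label{lem:poisson}
The function $\iota$ is strictly decreasing on $[0,1]$.
For each $p\in[0,1]$ there is a function $h_p$, with $|h_p(k,s)-k|$ bounded in terms of $m$ alone, such that
\begin{equation}\label{eq:poisson}
\mathcal G_ph_p(k,s)=\ind{k=0}/\iota(p)-1 .
\end{equation}
Moreover, $h_p(k,m)\ge h_p(k,1)$ for $k\le1$, and $h_p(1,m)-h_p(0,m)\ge2$.
\end{lemma}

From now on, let
\[
p:=\frac{\lambda_2}{\lambda_1+\lambda_2},\qquad \eps:=2-\iota(1)-\rho_1-\rho_2,\qquad Y:=\rho_1W_1+\rho_2W_2 .
\]
At $\rho_1=\rho_2=1-\iota(1)/2$ we have $\eps=0$ and $\rho_1+\rho_2+\iota(p)-2=\iota(p)-\iota(1)>0$.
Hence we can fix a closed square $\calR$ of loads centered at this point, and $g>0$, such that on $\calR$
\begin{equation}\label{eq:R}
\tfrac12\le\rho_1,\rho_2\le1-g,\qquad \rho_1+\rho_2+\iota(p)-2\ge g .
\end{equation}
On $\calR$, condition~\eqref{eq:hall} holds with $\gamma=2-\rho_1-\rho_2\ge2g$.
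In particular, a small $\eps$ does not mean that the network is close to instability.

For an interval $(u,t]$, we write $\Delta$ for the increment of a process and $I_j$ for the idle time of server~$j$.
In the next two lemmas and their proofs, the constants in $O(\cdot)$ depend only on~$m$, and $R$ stands for any term that is $O(\delta(\tau+t-u))$.
A condition holds \emph{on} $(u,t)$ if it holds at every time in that interval.
For an initial state $\bfx$, we put $t_0:=(\tau-w_3)^+$.

\begin{lemma}\label{lem:paths}
For every sufficiently small $\delta>0$ there is $c=c(m,\delta)>0$ with the following property.
For all sufficiently large $\tau$, all loads in $\calR$ and all $\bfx\in B_{(1+\delta)\tau}$, with $\P_\bfx$-probability at least $1-e^{-c\tau}$, the statements below hold simultaneously for all $0\le u\le t\le e^{c\tau}$.
\begin{enumerate}[label=(\alph*),noitemsep]
\item $|\bfW(t)|\le(1+2\delta)\tau$ and $|\Delta W_i|\le3(t-u)+R$ for each $i$. If $t\ge t_0$, then $|W_3(t)-\tau|+K(t)=O(\delta\tau)$.
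\item If $u\ge t_0$, then $\Delta Y=(\rho_1+\rho_2-2)(t-u)+I_1+I_2+I_3+R$.
\item If $W_1>0$ and $W_2<W_1\vee(\tau/2)$ on $(u,t)$, then $\Delta W_1\le-g(t-u)+R$.
If $W_2>W_1\vee(\tau/2)$ on $(u,t)$, then $\Delta W_2\le-g(t-u)+R$.
\item If $0<W_1<W_2<\tau$ on $(u,t)$, then $\Delta Y\le-\eps(t-u)+R$.
\item If $u\ge t_0$ and $W_1\vee W_2<\tau$ on $(u,t)$, then $\Delta Y\ge-\eps(t-u)+R$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:regimes}
There are $\delta_0,c_0>0$, depending only on $m$, such that the following holds for all loads in $\calR$, where $\calC:=\{\bfx:|w_i-\tau|\le\delta_0\tau\text{ for }i=1,2,3\}$.
\begin{enumerate}[label=(\roman*),noitemsep]
\item If $\eps>0$, then~\eqref{eq:low} holds for some $c>0$ and all sufficiently large $\tau$.
\item For all sufficiently large $\tau$ and all $\bfx\in\calC$, we have $\P_\bfx(W_1(t)\ge9\tau/10\text{ for all }t\le e^{c_0\tau})\ge1/2$.
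\item If $\eps>0$ and $(\rho_1+2\eps,\rho_2)\in\calR$, then there is $\delta>0$ such that, for all sufficiently large $\tau$ and all $\bfx\in B_{(1+\delta)\tau}$,
\[
\P_\bfx\bigl(\bfX(t)\in\calC\text{ for some }t\le6\tau/\eps\bigr)\ge\tfrac14e^{-128\eps\tau}.
\]
\end{enumerate}
\end{lemma}

The exponent $c_0$ does not depend on $\eps$.
For small $\eps$, entering the congested regime is therefore much more likely than leaving it, and this yields~\eqref{eq:high}.

\section{Illustrative example: the case $m=12$}\label{sec:example}
We describe the two regimes informally for $m=12$, where $z=3/4$ and $\kappa=1/4$.
Formula~\eqref{eq:iota} gives $\iota(1)=14/75\approx0.187$.
The center of $\calR$ is $\rho_1=\rho_2=68/75$, where the three servers are loaded to about $94\%$.
There $p=1/13$ and $\iota(p)=419/1565\approx0.268$.

After an empty start, $W_2$ rises to $\tau/2$, at which level type~2 overflows to server~1, while $W_1$ stays small.
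Type~2 is older than type~1, so server~2 fills all gaps between type-3 customers with long services.
During a long service, type-3 customers accumulate and keep server~3 busy.
Types~1 and~2 together have a capacity of $2-\iota(1)\approx1.813$, which suffices when $\eps>0$.

Now suppose that $W_1$ and $W_2$ are nearly equal and lie between $\tau/2$ and $\tau$.
The two types then form a single FCFS queue, and only one in thirteen of its customers is long.
Server~2 becomes available more often and takes more type-3 customers, so server~3 idles more.
The capacity left for types~1 and~2 drops to $2-\iota(p)\approx1.732$, which is below their load.
Their waiting times grow until they reach $\tau$, where type~3 loses its priority, and they remain there.

For $m=1$, formula~\eqref{eq:iota} gives $\iota\equiv1/3$ and the two capacities coincide, in agreement with Theorem~\ref{thm:quad}.

\section{Role of the assumptions}\label{sec:scope}
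Both lower bounds are caused by the thresholds.
If all thresholds are zero, the proof of Proposition~\ref{prop:bench} applies with $1$ in place of $\tau$.
Lemma~\ref{lem:harris} then shows that initial waiting times of at most $\tau$ are forgotten in time $O(\tau)$.

The proof of Theorem~\ref{thm:quad}(i) uses equal sizes only in Lemma~\ref{lem:couple}.
There a busy server must complete services at the same rate in both coupled systems, whichever customer it serves.
Theorem~\ref{thm:exp} shows that nearly equal sizes are not enough.

\subsection{Open questions}
The lower bound in Theorem~\ref{thm:quad}(ii) uses the equality $\lambda_1=\mu_1$.
We have not characterized the rates and thresholds for which the order $\tau^2$ is attained.
In Theorem~\ref{thm:exp}, the open set and the exponent $c$ depend on $m$, and we have not optimized either of them.
We also do not know whether non-exponential service times that depend only on the server can lead to exponential mixing times.

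\appendix
\section{Proofs}\label{app}

\subsection{Proofs of Proposition~\ref{prop:bench} and Theorem~\ref{thm:quad}}

\begin{proof}[Proof of Proposition~\ref{prop:bench}]
We adapt the emptying argument of~\cite{KAS}.
Let $t_*:=\tau+1+(\log2)/a$ and $\bfx\in B_{\tau+r}$.
With probability at least $e^{-\Lambda(\tau+r+t_*)}$, nobody waits behind the initial FIL customers and nobody arrives in $[0,t_*]$.
On this event at most $|\calI|+|\calJ|$ customers are present.
From time $\tau$ on they are eligible on all their lines, so departures occur at rate at least $\mu_*:=\min_{i,j}\mu_j/m_i$ until the system is empty.
Hence
\[
P^{t_*}(\bfx,\{\bfzero\})\ge\alpha:=e^{-\Lambda(\tau+r+t_*)}\,\P\bigl(\mathrm{Poisson}(\mu_*)\ge|\calI|+|\calJ|\bigr).
\]
Lemma~\ref{lem:harris} applies with this $\alpha$.
Since $f=0$ on $B_\tau$, it gives $\tmix\le6t_*(\log8)/\alpha\le e^{C\tau}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:quad}]
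\emph{Upper bound.}
By Lemma~\ref{lem:couple} and the triangle inequality, Lemma~\ref{lem:harris} applies with $\alpha=1/2$ and $t_*$ a constant multiple of $\tau^2$.
Since $f=0$ on $B_\tau$, this proves~(i).

\emph{Lower bound.}
Start either from $\bfzero$, or from the state with $w_1=\tau/2$, server~1 busy, server~2 idle and queue~2 empty.
Write $w^0$ for the initial value of $W_1$, and let $\sigma$ be the first time at which $|W_1-w^0|\ge\tau/4$.
Before $\sigma$, only server~1 serves type~1.
The drift of $(W_1-w^0)^2$ is zero when queue~1 is empty.
Otherwise, using $\mu_1=\lambda_1$ and $\E(A_1\wedge w)=(1-e^{-\lambda_1w})/\lambda_1$, the drift at $W_1=w$ is
\[
2(w-w^0)e^{-\lambda_1w}+\lambda_1\E\bigl[(A_1\wedge w)^2\bigr]\le\frac{2}{e\lambda_1}+\frac2{\lambda_1}\le\frac3{\lambda_1}.
\]
Dynkin's formula gives $\P(\sigma\le t)\le48t/(\lambda_1\tau^2)$, which is at most $1/8$ for $t\le\lambda_1\tau^2/384$.
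For such $t$, the probabilities of $\{W_1(t)\le\tau/4\}$ under the two initial states differ by at least $3/4$.
Hence $d(t)\ge3/8$, which proves~(ii).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:exp}}
\begin{proof}
Consider the loads for which $0<\eps<c_0/256$ and both $(\rho_1,\rho_2)$ and $(\rho_1+2\eps,\rho_2)$ lie in the interior of $\calR$.
They form an open set, which is nonempty because $\eps$ vanishes at the center of $\calR$.
For these loads~\eqref{eq:hall} holds, and~\eqref{eq:low} is Lemma~\ref{lem:regimes}(i).

To prove~\eqref{eq:high}, take $\delta$ from Lemma~\ref{lem:regimes}(iii) and put
\[
\mathcal D:=B_{(1+\delta)\tau}\cap\{w_1<9\tau/10\},\qquad t_1:=6\tau/\eps,\qquad N:=\lfloor e^{c_0\tau}/t_1\rfloor .
\]
For the stationary process, let $E_n$ be the event that $\bfX(nt_1)\in\mathcal D$ and that $W_1\ge9\tau/10$ throughout $[(n+1)t_1,(n+N)t_1]$.
The events $E_0,\dots,E_N$ are disjoint.
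Apply parts (iii) and (ii) of Lemma~\ref{lem:regimes}, with the strong Markov property at the first visit to $\calC$ after time $nt_1$.
This gives $\P_\pi(E_n)\ge\pi(\mathcal D)e^{-128\eps\tau}/8$.
Therefore
\[
\pi(\mathcal D)\le\frac{8e^{128\eps\tau}}{N+1}\le8t_1e^{-c_0\tau/2}.
\]
By Lemmas~\ref{lem:drift} and~\ref{lem:harris} and Markov's inequality, the complement of $B_{(1+\delta)\tau}$ has stationary probability at most $b/(e^{\theta\delta\tau}-1)$.
This proves~\eqref{eq:high}, after decreasing $c$ if necessary.

Together, \eqref{eq:low} and~\eqref{eq:high} give $d(t)\ge1-2e^{-c\tau}$ for $t\le e^{c\tau}$.
The upper bound on $\tmix$ is Proposition~\ref{prop:bench}.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:drift}}
\begin{proof}
Write $\Psi:=\psi(|\bfw|)$, and let $m_{\min}$ and $m_{\max}$ be the extreme sizes.
If $|\bfw|=w_i>\tau$, then every server $j$ compatible with $i$ is busy and has $v_j=|\bfw|$.
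Hence $f\ge m_{\min}\Psi$.
Since $\phi\le\psi/\theta$, we also have $f\le b\Psi$ with $b:=\sum_i\rho_i/\theta+|\calJ|m_{\max}$.

A service start at an idle server~$j$ involves only waiting times of at most $\tau$, and $v_j\le\tau$, so it leaves $f$ unchanged.
The same is true for arrivals, and for departures from a server with $v_j\le\tau$.
In particular, $f$ is unchanged by every boundary jump.
It is also absolutely continuous along the flow, and bounded on $[0,t]$ for a given initial state.
The number of jumps in $[0,t]$ has finite mean, because arrivals and departures have bounded rates and there are at most $|\calJ|$ more service starts than departures.
These are the conditions under which Dynkin's formula holds for $f$~\cite[Thm.~5.5]{Davis}.
Let $\mathcal Gf$ denote the drift.

Since $\psi'\le\theta(\psi+1)$, the flow contributes at most $\sum_i\rho_i\psi(w_i)+\theta|\calJ|m_{\max}(\Psi+1)$ to $\mathcal Gf$.
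Consider a departure from a server $j$ with $v_j>\tau$.
The server takes a customer of some type $i$ with $w_i=v_j$.
By Taylor's formula,
\[
\phi\bigl((w_i-A_i)^+\bigr)-\phi(w_i)\le-A_i\psi(v_j)+\tfrac12A_i^2\theta(\Psi+1).
\]
So the expected change of the first sum in~\eqref{eq:f} is at most $-m_i\psi(v_j)+\theta(m_i/\lambda_i)(\Psi+1)$.
No $v_k$ increases, so the second sum changes by at most $(m_i-s_j)\psi(v_j)$.
The terms $m_i\psi(v_j)$ cancel, and the departure has rate $\mu_j/s_j$.
Thus
\[
\mathcal Gf\le\sum_i\rho_i\psi(w_i)-\sum_j\mu_j\psi(v_j)+C_1\theta(\Psi+1),
\qquad
C_1:=|\calJ|m_{\max}+\frac{\sum_j\mu_j}{m_{\min}}\max_i\frac{m_i}{\lambda_i}.
\]
As in~\cite{KAS}, we integrate over the level sets $\calA_y:=\{i:\psi(w_i)>y\}$.
By~\eqref{eq:hall},
\[
\sum_j\mu_j\psi(v_j)-\sum_i\rho_i\psi(w_i)=\int_0^\Psi\Bigl(\sum_{j\in\calS(\calA_y)}\mu_j-\sum_{i\in\calA_y}\rho_i\Bigr)\mathrm dy\ge\gamma\Psi .
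\]
With $\theta:=\gamma/(2C_1)$ and $a:=\gamma/(2b)$ we obtain $\mathcal Gf\le-\gamma(\Psi-1)/2\le-af+ab$.
This gives the first bound in~\eqref{eq:drift}.
The second is the maximal inequality for the nonnegative supermartingale $f(\bfX(u))+ab(t-u)$, $u\le t$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:harris}}
\begin{proof}
Let $F:=\alpha(f(\bfx)+f(\bfy))/(4b)$ and $\varrho(\bfx,\bfy):=\ind{\bfx\ne\bfy}(1+F)$.
Couple $P^{t_*}(\bfx,\cdot)$ and $P^{t_*}(\bfy,\cdot)$ maximally, where $\bfx\ne\bfy$.
By~\eqref{eq:drift}, the new value of $F$ has mean at most $F/2+\alpha/2$.

If $F\le2\alpha$, then $\bfx,\bfy\in B_{\tau+r}$, and the new value of $\varrho$ has mean at most $1-\alpha/2+F/2\le(1-\alpha/2)(1+F)$.
If $F>2\alpha$, then this mean is at most $1+3F/4\le(1-\alpha/6)(1+F)$.
Equal states stay equal.
Iterating gives
\begin{equation}\label{eq:contract}
\|P^t(\bfx,\cdot)-P^t(\bfy,\cdot)\|\le(1-\alpha/6)^{\lfloor t/t_*\rfloor}(1+F)\le\tfrac65e^{-\alpha t/(6t_*)}(1+F).
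\end{equation}
Integrate $\bfy$ against $P^u(\bfx,\cdot)$ and use~\eqref{eq:drift}.
It follows that $P^t(\bfx,\cdot)$ is Cauchy in total variation.
Its limit $\pi$ is stationary, does not depend on $\bfx$ by~\eqref{eq:contract}, and satisfies $\int f\,\mathrm d\pi\le b$ by~\eqref{eq:drift}.
Integrating $\bfy$ against $\pi$ in~\eqref{eq:contract} completes the proof.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:couple}}
\begin{proof}
The \emph{upper} system starts from $\bfx$ and the \emph{lower} system from $\bfzero$.
They have the same arrivals after time zero.
We describe each system by one set, consisting of its waiting customers and its busy servers.
These sets are $\calU(t)$ for the upper system and $\calV(t)$ for the lower one.
They change through three kinds of events.
\begin{itemize}[noitemsep]
\item An \emph{arrival} adds a customer to both sets.
\item For a type-$i$ customer $\mathsf c$ and $(ij)\in\calL$, the \emph{activation} $(\mathsf c,j)$ occurs $\tau_{ij}$ time units after the arrival of $\mathsf c$.
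In a system where $\mathsf c$ is waiting and $j$ is idle, it replaces $\mathsf c$ by $j$.
Simultaneous activations are processed one by one in the tie-breaking order, after the arrival if there is one.
\item Server $j$ has a Poisson clock of rate $\mu_j$.
If $j$ is busy, a \emph{ring} removes the \emph{target} of $j$ from the set.
The target is the oldest waiting customer eligible for $j$, or $j$ itself if there is none.
A ring at an idle server has no effect.
\end{itemize}

\emph{Step 1: the coupling.}
Call the elements of $\calU\setminus\calV$ \emph{discrepancies}, and let $D(t)$ be their number.
While the upper target of $j$ is a discrepancy, the lower system uses an independent clock for $j$.
At all other times it uses the upper clock.
This choice is predictable, also when all arrival times are given in advance.
Hence the lower clocks are independent Poisson processes, independent of the arrivals, and both systems have the correct law.

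We check that $\calV\subseteq\calU$ is preserved.
An activation $(\mathsf c,j)$ that acts in both systems or in neither does not change the discrepancies.
If it acts only in the upper system, then $j\notin\calU$ and $\mathsf c\in\calU\setminus\calV$, and the discrepancy moves from $\mathsf c$ to $j$.
If it acts only in the lower system, then $\mathsf c\in\calV$ and $j\in\calU\setminus\calV$, and the discrepancy moves from $j$ to $\mathsf c$.

A server that is idle in the upper system is idle in both.
If the upper target of $j$ lies in $\calV$, then $j$ is busy in the lower system and has the same target there.
So a shared ring does not change the discrepancies.
If the upper target is a discrepancy, then an upper ring removes it, and a lower ring creates at most one new discrepancy.

Thus the inclusion is preserved, $D$ moves by unit steps, and its upward rate never exceeds its downward rate.
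So $D$ is a nonnegative supermartingale.
It is absorbed at zero, where the two systems are in the same state.
Also, $\E D(0)\le|\calI|+|\calJ|+\Lambda(\tau+r)\le C_0\tau$ for a constant $C_0$.

Let $N_k$ be the total number of steps of $D$ from $k$ to $k-1$.
The drift of $D\wedge k$ is nonpositive, and when $D=k$ it equals minus the downward rate.
Hence $\E N_k\le k$, and
\begin{equation}\label{eq:budget}
\E\sum_{1\le k\le M}N_k/k\le M\qquad\text{for all }M>0 .
\end{equation}

\emph{Step 2: following one discrepancy.}
By Lemma~\ref{lem:drift}, there is a constant $r_1\ge1$ such that, with $\ell:=\tau+r_1$, the upper system satisfies $\P(|\bfW(t)|\ge\ell)\le1/48$ for all $t$.
Fix a time $t$.
Let $H$ be the event that every customer that arrived by time $t$ has left the upper queues by time $t+\ell$.
Then $\P(H^c)\le1/48$.

Call a customer \emph{hidden} if it arrives after $t$, or if at time $t$ it waits behind a FIL customer of the lower system.
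Hidden customers have not influenced either system by time $t$.
Let $\calF_t$ be the history up to $t$ without their arrival times.
It determines the discrepancies at time $t$.
Given $\calF_t$, the hidden type-$i$ arrivals form a Poisson process of rate $\lambda_i$ on a half-line.
Call $t$ \emph{regular} if $\P(H^c\mid\calF_t)\le1/4$.
By Markov's inequality, $t$ is regular with probability at least $11/12$.

At time $t$, put a mark on each discrepancy, and let it move with the discrepancy at activations.
Erase a mark when an upper ring removes the customer that carries it, or when the upper clock rings at the server that carries it.
In the second case the server is idle in the lower system, so its upper target is a discrepancy.
Hence every erasure happens at a downward step of $D$, and one step erases at most two marks.

Fix one mark.
Let $\mathcal K$ consist of the lower FIL customers at time $t$ and of the customer that then carries the mark, if there is one.
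Let $\mathcal T\subseteq[t,t+\tau]$ consist of $t$ and the later activation times of the customers in $\mathcal K$.
This set is $\calF_t$-measurable and has at most $n_0:=(|\calI|+1)|\calJ|+1$ elements.
Put $\eta:=1\wedge(4\Lambda|\calJ|n_0)^{-1}$.
Let $G$ be the event that no hidden customer has an activation in $\bigcup_{u\in\mathcal T}[u,u+\eta]$.
The conditional mean number of such activations is at most $\Lambda|\calJ|n_0\eta$, so $\P(G\mid\calF_t)\ge3/4$.

Suppose that $G\cap H$ occurs and that the mark is not erased by time $t+\ell$.
We claim that it spends at least $\eta$ time units of $[t,t+\ell]$ on servers.
By $H$, whenever a customer in $\mathcal K$ carries the mark, it later passes the mark to a server at one of its own activations.
So there is a last occasion on which the mark is placed on a server either initially or by an activation of a customer in $\mathcal K$.
Let $u\in\mathcal T$ be its time.
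The mark can leave that server only at an activation of a customer waiting in the lower system, and such a customer is hidden or belongs to $\mathcal K$.
A customer in $\mathcal K$ would pass the mark to a server again, contrary to the choice of the occasion.
By $G$, a hidden customer cannot take the mark during $[u,u+\eta]\subseteq[t,t+\ell]$.
This proves the claim.

On a server, the mark is erased at rate at least $\mu_{\min}:=\min_j\mu_j$.
If $t$ is regular, the conditional probability $\chi$ of erasure by time $t+\ell$ therefore satisfies
\[
\chi\ge\mu_{\min}\eta\,\bigl(\P(G\cap H\mid\calF_t)-\chi\bigr)\ge\mu_{\min}\eta\,(\tfrac12-\chi).
\]
Hence $\chi\ge\chi_0:=\mu_{\min}\eta/(2+2\mu_{\min}\eta)$, which is a positive constant.

\emph{Step 3: extinction.}
Put $M_0:=12C_0\tau$ and $M:=2M_0/\chi_0$.
Condition on $\calF_t$, and suppose that $t$ is regular and $D(t)=k\in[1,M_0]$.
At most $k$ marks are erased in $(t,t+\ell]$, and their mean number is at least $\chi_0k$.
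By the maximal inequality, $D$ ever reaches $2k/\chi_0$ with probability at most $\chi_0/2$.
So the erased marks, counted only on the complementary event, have mean number at least $\chi_0k/2$.
They account for at least half as many downward steps, all from levels below $2k/\chi_0\le M$.
The interval $(t,t+\ell]$ thus contributes at least
\[
\frac{\chi_0k}{4}\cdot\frac{\chi_0}{2k}=\frac{\chi_0^2}{8}
\]
to the conditional mean of the sum in~\eqref{eq:budget}.

Since $\P(D(t)>M_0)\le1/12$, this case has probability at least $\P(D(t)>0)-1/6$.
Sum over $t=0,\ell,\dots,(n-1)\ell$, and use that $\P(D(t)>0)$ is nonincreasing.
This gives
\[
\frac{n\chi_0^2}{8}\Bigl(\P(D(n\ell)>0)-\frac16\Bigr)\le M .
\]
For $n:=\lceil96M/\chi_0^2\rceil$ we obtain $\P(D(n\ell)>0)\le1/4$.
Both $n$ and $\ell$ are at most a constant multiple of $\tau$, so the lemma follows from the coupling inequality.
\end{proof}

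\subsection{Proof of Lemma~\ref{lem:poisson}}
\begin{proof}
The denominator $\omega+\kappa(1+\omega)/(2+\omega)$ in~\eqref{eq:iota} is a positive concave function of $p\in[0,1]$.
Its ratio to $p$ is therefore strictly decreasing on $(0,1]$, and so $\iota$ is strictly decreasing.

Let
\[
y_0:=\frac{\kappa(m-1)}{\omega(2+\omega)+\kappa(1+\omega)},\qquad y_1:=(1+\omega)y_0,
\]
so that $1/\iota(p)=3+p(y_0+y_1)$.
For $k\ge1$, define
\begin{align*}
h_p(k,1)&:=k, & h_p(k,m)&:=k+m-1+(y_1-m+1)z^{k-1},\\
h_p(0,1)&:=-1-py_1, & h_p(0,m)&:=-1-py_1+y_0 .
\end{align*}
Then $h_p(k,m)-h_p(k,1)=y_k>0$ for $k\le1$, and $h_p(1,m)-h_p(0,m)=2+py_1+\omega y_0\ge2$.
The uniform bound on $|h_p(k,s)-k|$ follows from $1/m\le\omega\le1$.

It remains to verify~\eqref{eq:poisson}.
For $k\ge2$,
\begin{align*}
\mathcal G_ph_p(k,1)&=1-1-1=-1,\\
\mathcal G_ph_p(k,m)&=(y_1-m+1)z^{k-1}\bigl(z+1/z-2-1/m\bigr)-1=-1 .
\end{align*}
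In the other four states, using $(1-p)/m=\omega-p$,
\begin{align*}
\mathcal G_ph_p(1,1)&=1-(2+py_1)+py_1=-1,\\
\mathcal G_ph_p(1,m)&=1+\kappa(m-1-y_1)-(2+py_1+\omega y_0)-(\omega-p)y_1\\
&=-1+\kappa(m-1)-\bigl(\kappa(1+\omega)+\omega(2+\omega)\bigr)y_0=-1,\\
\mathcal G_ph_p(0,1)&=2+py_1+py_0=1/\iota(p)-1,\\
\mathcal G_ph_p(0,m)&=2+py_1+\omega y_0-(\omega-p)y_0=1/\iota(p)-1 .\qedhere
\end{align*}
\end{proof}

\subsection{Proof of Lemma~\ref{lem:paths}}
\begin{proof}
\emph{A martingale bound.}
Let $Z$ be a pure jump process minus its compensator, and suppose that its jump sizes and jump rate are bounded by $L\ge1$.
For $\xi=\pm\delta/L^3$, the process $\exp(\xi Z(t)-L^3\xi^2t)$ is a supermartingale, because $e^y-1-y\le y^2$ for $|y|\le1$.
Hence, for each fixed $n$,
\[
\P\bigl(|Z(t)-Z(n)|>\delta(\tau+t-n)\text{ for some }t\ge n\bigr)\le2e^{-\delta^2\tau/L^3}.
\]
Take a union bound over integers $n$, and compare both $Z(u)$ and $Z(t)$ with $Z(\lfloor u\rfloor)$.
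For small $c=c(L,\delta)>0$ and large $\tau$, we find that with probability at least $1-e^{-2c\tau}$,
\begin{equation}\label{eq:mart}
|Z(t)-Z(u)|\le4\delta(\tau+t-u)\qquad\text{for all }u\le t\le e^{c\tau}.
\end{equation}
The same holds if $Z$ starts at a time in $[-2\tau,\tau]$ instead of at zero.

We apply~\eqref{eq:mart} to the arrivals of each type $i$ after time $-w_i$, to the departures on each line, and to one more martingale that is defined below.
In each case $L$ depends only on $m$.
Moreover, the constants in Lemma~\ref{lem:drift} are uniform on $\calR$, and $f(\bfx)\le be^{\theta\delta\tau}$.
By~\eqref{eq:drift}, for small $c$, the bound $|\bfW(t)|\le(1+2\delta)\tau$ holds for all $t\le e^{c\tau}$ outside an event of probability at most $e^{-2c\tau}$.
We work on the intersection of these finitely many events, and assume that $\delta\tau\ge1$.

\emph{Proof of (a) and (b).}
Let $T_i$ be the total server time spent on type $i$ in $(u,t]$, and let $n_i$ be the number of type-$i$ service starts in this interval.
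The number of type-$i$ departures differs from $n_i$ by at most two and has compensator $T_i/m_i$.
So $m_in_i=T_i+R$.
Up to one customer, $n_i$ is also the number of type-$i$ arrivals between $u-W_i(u)$ and $t-W_i(t)$.
This interval has length $t-u-\Delta W_i\le t-u+3\tau$, so $n_i=\lambda_i(t-u-\Delta W_i)+R$.
Hence
\begin{equation}\label{eq:work}
\rho_i\Delta W_i=\rho_i(t-u)-T_i+R .
\end{equation}
Since $0\le T_i\le2(t-u)$ and $\rho_i\ge1/2$, this gives the bound on $|\Delta W_i|$.

For $t\ge t_0$ we have $t-\tau\ge-w_3$.
By~\eqref{eq:mart}, some type-3 customer arrives within $O(\delta\tau)$ time units after $t-\tau$, and it is still waiting at time $t$.
Thus $W_3(t)\ge\tau-O(\delta\tau)$.
The eligible waiting type-3 customers arrived in $[t-W_3(t),t-\tau]$, which has length at most $2\delta\tau$.
So $K(t)=O(\delta\tau)$, which completes~(a).
To obtain~(b), sum~\eqref{eq:work} over $i$ and use $\sum_iT_i=3(t-u)-\sum_jI_j$ and $\Delta W_3=R$.

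\emph{Proof of (c).}
By~\eqref{eq:mart} for the departures, no service lasts longer than $O(\delta\tau)$ within $[0,e^{c\tau}]$.
Under the first condition in~(c), server~1 is busy and starts only type-1 customers.
Under the second, it is busy and starts only type-2 customers.
For the type $i$ in question we get $T_i\ge t-u-O(\delta\tau)$.
Now use~\eqref{eq:work} and $1/\rho_i-1\ge g$.

\emph{Proof of (d) and (e).}
Use the filtration that records the servers and the FIL customers of types~1 and~2, and that reveals a type-3 customer when it becomes eligible.
After time $t_0$, type-3 customers become eligible according to a Poisson process of rate one.
If server~2 is idle, then $K\le1$, and we set $h_1(k,0):=h_1(k,m)$ for $k\le1$.
After $t_0$, the process $h_1(K,S_2)$ has bounded jump sizes and a bounded jump rate.
Its compensated version is the last martingale to which we apply~\eqref{eq:mart}.

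We claim that the drift of $h_1(K,S_2)$ is at most $\ind{K=0}/\iota(1)-1$ when $W_1\vee W_2<\tau$, with equality when $W_1<W_2<\tau$.
Suppose first that server~2 is busy.
The transitions are those of $\mathcal G_1$, except that a departure from server~2 with $K=k\le1$ may lead to $(k,1)$ or $(k,0)$ instead of $(k,m)$.
By Lemma~\ref{lem:poisson}, this does not increase the drift, and it does not happen when $W_1<W_2$.
Suppose next that server~2 is idle, which excludes $W_1<W_2$.
A type-3 customer that becomes eligible goes to server~2 by the tie-breaking rule.
A service start of any type at server~2 leaves $K$ unchanged and does not increase $h_1$.
If $K=1$, then departures from server~3 occur at rate one and decrease $h_1$ by at least two.
This proves the claim.

For $u\ge t_0$, part~(a) gives $\Delta h_1(K,S_2)=R$.
Integrating the drift, we obtain $I_3\ge\iota(1)(t-u)+R$ under the condition of~(e), and $I_3=\iota(1)(t-u)+R$ under that of~(d).
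In the latter case, also $I_1=I_2=0$.
With~(b), this proves~(e), and it proves~(d) for $u\ge t_0$.

No type-3 service starts before $t_0$.
So for $t\le t_0$, the condition of~(d) implies $T_1+T_2=2(t-u)+R$, and~\eqref{eq:work} gives $\Delta Y=-(\eps+\iota(1))(t-u)+R$.
Splitting the interval at $t_0$ proves~(d) in general.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:regimes}}
\begin{proof}
In each part we work on the event of Lemma~\ref{lem:paths}, for a suitable $\delta$, and up to time $e^{c\tau}$.
By~(a), all jumps of $\bfW$ are $O(\delta\tau)$.
So at the last time at which a weak inequality for $\bfW$ holds, defined as a supremum, the inequality holds up to an error $O(\delta\tau)$.

\emph{Proof of (i).}
Take $\delta$ small relative to $\eps$ and $g$, so that the right-hand sides in (c) and~(d) are at most $O(\delta\tau)$.
Suppose that $W_1$ first reaches $\tau/10$ at a time $t\le e^{c\tau}$.
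Applying~(c) to the excursions of $W_2$ above $\tau/2$ shows that $W_2\le\tau/2+O(\delta\tau)$ on $[0,t]$.

Let $u_1$ be the last time in $[0,t]$ at which $W_1=0$ or $W_2\ge\tau/2$.
By~(c) on $(u_1,t)$, we have $W_1(u_1)\ge\tau/10-O(\delta\tau)$.
So it is the second alternative that applies at $u_1$, and
\[
Y(u_1)\ge\rho_1\tau/10+\rho_2\tau/2-O(\delta\tau).
\]
Let $u_0$ be the last time in $[0,u_1]$ at which $W_1=0$ or $W_2\le\tau/4$.
Then
\[
Y(u_0)\le\max\{\rho_2\tau/2,\ \rho_1\tau/10+\rho_2\tau/4\}+O(\delta\tau),
\]
so that $Y(u_1)-Y(u_0)\ge\tau/20-O(\delta\tau)$.
But $0<W_1<W_2<\tau$ on $(u_0,u_1)$, and so~(d) gives $Y(u_1)-Y(u_0)\le O(\delta\tau)$.
For small $\delta$ this is a contradiction.

\emph{Proof of (ii).}
Take $\delta=\delta_0$ small in terms of $m$ and $g$ only, and let $\bfx\in\calC$.
Then $t_0\le\delta\tau$.
Let $\zeta$ be the first time at which $W_1\vee W_2\le\tau/2$.
Before $\zeta$, the oldest waiting customer of types~1 and~2 is eligible for both servers~1 and~2.
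Hence these two types start service in their joint order of arrival, and only the larger of $W_1$ and $W_2$ can jump.
It follows that
\begin{equation}\label{eq:close}
|W_1-W_2|=O(\delta\tau)\qquad\text{on }[0,\zeta\wedge e^{c\tau}].
\end{equation}

The arrivals of types~1 and~2 after time $-(w_1\wedge w_2)$ form one Poisson process, in which each customer is independently of type~2 with probability $p$.
Call these customers \emph{fresh}.
Up to time $\zeta$, the type of a fresh customer has no effect before its service starts.
We may therefore use a filtration that reveals this type only at the service start.
It reveals the other customers of types~1 and~2 at time zero, and it records the servers, $W_1\vee W_2$ and the eligible type-3 customers.
In this filtration $\zeta$ is a stopping time.
Between $t_0$ and $\zeta$, the pair $(K,S_2)$ has the transition rates of $\mathcal G_p$ whenever $W_1\vee W_2<\tau$ and all waiting customers of types~1 and~2 are fresh.

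Apply~\eqref{eq:mart} to the compensated version of $h_p(K,S_2)$ in this filtration, started at $t_0$ and stopped at $\zeta$.
After decreasing $c$, this excludes a further event of probability at most $e^{-c\tau}$.
Waiting times do not exceed $(1+2\delta)\tau$, so from time $4\delta\tau$ on, all waiting customers of types~1 and~2 are fresh.
Suppose that $4\delta\tau\le u\le t\le\zeta\wedge e^{c\tau}$ and that $W_1\vee W_2<\tau$ on $(u,t)$.
Then~\eqref{eq:poisson} and~(a) give $I_3=\iota(p)(t-u)+R$.
By~(b) and~\eqref{eq:R},
\begin{equation}\label{eq:up}
\Delta Y\ge g(t-u)+R\ge-O(\delta\tau).
\end{equation}

Now let $t\le\zeta\wedge e^{c\tau}$.
If $t\le4\delta\tau$, then $W_1(t)\wedge W_2(t)\ge\tau-O(\delta\tau)$ by~(a).
Otherwise, let $u$ be the last time in $[4\delta\tau,t]$ at which $W_1\vee W_2\ge\tau$, with $u=4\delta\tau$ if there is none.
By~\eqref{eq:close} and the previous case, $Y(u)\ge(\rho_1+\rho_2)\tau-O(\delta\tau)$.
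Then~\eqref{eq:up} and~\eqref{eq:close} again give $W_1(t)\wedge W_2(t)\ge\tau-O(\delta\tau)$.
For small $\delta_0$, this is at least $9\tau/10$, and in particular $\zeta>e^{c\tau}$.
This proves~(ii) with $c_0:=c$, which depends only on $m$.

\emph{Proof of (iii).}
Let $\widetilde\P_\bfx$ be the law of the network in which $\lambda_1$ is replaced by $\lambda_1+2\eps$.
Its loads lie in $\calR$, and Lemma~\ref{lem:paths} applies to it with $-\eps$ in place of $\eps$.
Take $\delta$ small relative to $\eps$, $g$ and $\delta_0$, and note that $\eps<1$.

If $W_1\vee W_2<\tau$ throughout $[\tau,\tau+5\tau/\eps]$, then by~(e), $Y$ increases by at least $5\tau-O(\delta\tau/\eps)$ over this interval.
That is impossible, since $0\le Y\le2\tau$ there.
Hence $W_1(t)\vee W_2(t)\ge\tau$ at some time $t\in[\tau,6\tau/\eps]$.

We show that $\bfX(t)\in\calC$.
If $W_1(t)>W_2(t)$, let $u$ be the last time before $t$ at which $W_1\le W_2$.
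If $W_2(t)>W_1(t)$, let $u$ be the last time before $t$ at which $W_2\le W_1\vee(\tau/2)$.
Take $u=0$ if there is no such time, and $u=t$ if $W_1(t)=W_2(t)$.
The coordinate that is larger at time $t$ is at least $\tau$ then, and it is at most $(1+2\delta)\tau$ at time $u$.
So~(c) forces $t-u=O(\delta\tau)$, and in particular $u>0$.
By~(a), this coordinate is at least $\tau-O(\delta\tau)$ at time $u$.
By the choice of $u$, so is the other one.
Using~(a) once more, all three waiting times at time $t$ are within $O(\delta\tau)$ of $\tau$.
Thus $\bfX(t)\in\calC$ for small $\delta$.
For large $\tau$, the event $E$ in~(iii) therefore satisfies $\widetilde\P_\bfx(E)\ge1/2$.

This event is determined by the type-1 arrivals in $(-w_1,6\tau/\eps]$ and by independent variables that have the same law in both networks.
The interval has length at most $8\tau/\eps$.
Per unit of time, the relative entropy of a Poisson process of rate $\lambda_1+2\eps$ with respect to one of rate $\lambda_1$ is at most $4\eps^2/\lambda_1\le8\eps^2$.
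The data processing inequality for the partition $\{E,E^c\}$ now gives
\[
\widetilde\P_\bfx(E)\log\frac1{\P_\bfx(E)}\le64\eps\tau+\log2 .
\]
Hence $\P_\bfx(E)\ge\frac14e^{-128\eps\tau}$.
\end{proof}

\end{document}
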